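# The Value of a Label: Optimal Supervised Change-Point Detection from the Functional Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised change-point detectors for functional time series, such as FENet, reduce a sequence of curves to their inner products and train a classifier on labelled examples. Existing theory shows that, with enough labels, such a classifier matches the functional CUSUM test, which needs no labels at all. We determine what the labels buy. Our benchmark is the best of all classifiers of the Gram matrix, designed with full knowledge of the noise covariance and of the change. If this oracle needs sequences of length $T_\star$, then with $N$ labelled sequences a length of order
$$T_\star\Big(1+\frac{T_\star}{N+1}\Big)^{1/4}$$
is always sufficient, and in the worst case it is necessary. The result is for independent Gaussian curves with an arbitrary unknown nondegenerate covariance. Its constants are universal and it has no logarithmic factors. The rate is attained in polynomial time by a perceptron on spectral features of the embedding. To compare the learner with the oracle, we also determine $T_\star$ up to universal constants for every covariance and every change.

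## 1 Introduction

An operator who monitors many servers records one traffic curve per server and day, and wants to know when the daily profile has shifted. The servers differ in their baselines and in their modes of variation. Past incidents can be labelled by hand, but each label costs expert time, while each further day of observation delays the alarm. The practical question is how many days a label saves.

Classical tests use no labels. One family projects the curves on leading principal components [Berkes et al., 2009]. The other takes the norm of the functional CUSUM (FCUSUM) process [Aue et al., 2018]. Weighted and ridge-regularized statistics lie between the two [Kirch et al., 2026, Zhao and Feng, 2026]. The best weighting depends on the position of the unknown change in the noise spectrum, which labelled examples might reveal.

For high-dimensional mean tests, optimal weightings are known asymptotically within the ridge family [Li et al., 2020] and among shrinkage statistics under a signal prior [Robinson and Latimer, 2025]. Wang [2026] obtains maximin power for spiked covariances. These results do not bound all rotation-invariant tests at a general fixed covariance and change.

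Supervised detection was studied by Li et al. [2024], who represent CUSUM as a neural network. Xu et al. [2026] extend this idea to curves with FENet, whose input is a linear function of their Gram matrix. Their bound on the excess risk over FCUSUM is of order $(T^3\log T\log N/N)^{1/2}$ for $N$ training sequences of length $T$. It leaves open how much information the embedding holds, whether training can extract all of it, and how many labels this takes. The closest trade-off we know is that of Gerber and Polyanskiy [2024] between simulated and observed samples, which concerns nonparametric classes separated in total variation.

Our main contributions are as follows.

1. We construct a learner that competes with every classifier of the embedding. With $N$ of order $T$ labels it matches the best one, up to a constant factor in sequence length.
2. We determine the whole trade-off between labels and length. The lower bound applies even to learners that see the raw curves.
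3. We give a formula for the length needed by the oracle. Its lower bound holds at the given covariance, without perturbing the eigenvalues and without any gap or decay condition.

Section 2 describes the problem and the learner. Section 3 states the theorems, Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Let $\mathcal H=L^2[0,1]$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C,K$ are positive universal constants that may change between occurrences.

### 2.1 Functional Time Series with a Change Point

A *source* is a pair $(\Sigma,\delta)$ of a covariance operator and a nonzero mean shift. A *positive* sequence of length $T\ge2$ is
$$X_t=O\big(\mu+\delta\,\mathbb I\{t>t^*\}+\epsilon_t\big),\qquad t=1,\dots,T,\tag{1}$$
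where $\epsilon_t$ has covariance $\Sigma$. A *negative* sequence has $0$ in place of $\delta$. The baseline $\mu$, the location $t^*\in[T/4,3T/4]$ and the orthogonal map $O$ of $\mathcal H$ are unknown, and may differ from one sequence to the next.

A learner receives $N\ge0$ positive sequences and any number of negative ones, and classifies a new sequence. All sequences are independent. Its *risk* is the sum of its two error probabilities, each taken over training and test data and maximized over all choices of $(O,\mu,t^*)$.

### 2.2 The Functional Embedding and Its Oracle

Let $\mathbf S_{\mathbf X}=(\langle X_s,X_t\rangle)_{s,t\le T}$. The FENet embedding is $(\mathbf S_{\mathbf X}\mathbf v_t)_{t<T}$, where the CUSUM vectors $\mathbf v_t$ form a basis of the vectors whose entries sum to zero. It is a function of $\mathbf S_{\mathbf X}$, and it determines the inner product of any two contrasts of the curves.

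The **oracle length** $T_\star(\Sigma,\delta)$ is the least $T$ for which some function of $\mathbf S_{\mathbf X}$ has error probabilities summing to at most $1/2$, when $\mu=0$ and $t^*=\lfloor T/2\rfloor$. This function may depend on $\Sigma$ and $\delta$. No network on the embedding reaches risk $1/2$ on shorter sequences, however it is built or trained.

### 2.3 The Spectral Perceptron

The learner depends only on $T$, $N$, a target risk $\alpha\in(0,1)$, and universal constants $\kappa,p,K_1,K_2,K_3$ fixed in the Appendix. Put
$$B=\lceil32p^{-2}\log(2/\alpha)\rceil,\qquad h=\lfloor T/(28B)\rfloor.$$
Let $n$ be the largest integer with
$$K_3\,n\,\big(1+n/(N+1)\big)^{1/4}\le h.\tag{2}$$
If $n<3$, declare no change. Otherwise run $B$ replicates of the following steps, on disjoint sets of curves from each sequence.

**Contrasts.** Form $Y_1,Y_2,Y_3$. Each is the sum of $h$ curves from the last quarter minus the sum of $h$ curves from the first quarter, divided by $\sqrt{2h}$. Also form $Y_1^\circ,Y_2^\circ,Y_3^\circ,Z_1,\dots,Z_n$. Each is a difference of two curves from the first quarter, divided by $\sqrt2$. No curve is used twice.

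**Features.** Define $Z:\mathbb R^n\to\mathcal H$ by $Za=n^{-1/2}\sum_ia_iZ_i$. Let $G=Z^*Z$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and eigenvectors $\hat v_i$. Set
$$\hat\gamma=K_1(\hat\lambda_{\lceil\kappa n\rceil}-\hat\lambda_n),\qquad M=G+(\hat\gamma-\hat\lambda_n)I,$$
$$\beta(f)=M^{-1}Z^*f,\qquad Ff=f-Z\beta(f).$$
These are the coefficients and the residual of a ridge regression whose penalty may be negative. Negative weights serve a similar purpose in Wang [2026]. For $l=1,2,3$ and $i\le n$ let
$$\xi^{(l)}_i=\langle\hat v_i,\beta(Y_l)\rangle^2-\langle\hat v_i,\beta(Y_l^\circ)\rangle^2 .$$
The feature vector is $\xi=\xi^{(1)}$. An alarm bit $\chi$ equals $1$ if
$$\langle\xi^{(2)},\xi^{(3)}\rangle>K_2\sqrt n\quad\text{or}\quad\langle Y_1,FY_1\rangle-\langle Y_1^\circ,FY_1^\circ\rangle>K_2\sqrt n\,\hat\gamma,$$
and $0$ otherwise. Both $\xi$ and $\chi$ are functions of the embedding.

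**Training.** Let $N'=\min(N+1,n)$ and $\vartheta=K_2\sqrt{nN'}$. Put
$$f_w(\xi,\chi)=\mathbb I\{\chi=1\text{ or }\langle w,\xi\rangle>\vartheta\}.$$
Starting from $w_0=0$, pass once through $N'-1$ positive examples:
$$w_r=w_{r-1}+\big(1-f_{w_{r-1}}(\xi_r,\chi_r)\big)\xi_r.\tag{3}$$

**Decision.** The score of a replicate is the average of $f_{w_0},\dots,f_{w_{N'-1}}$ on the test sequence, as in the voted perceptron of Freund and Schapire [1999]. Declare a change if the mean of the $B$ scores exceeds $5p/16$.

## 3 Theoretical Properties

**Assumption 1** *The $\epsilon_t$ are independent $N(0,\Sigma)$. The operator $\Sigma$ has a complete orthonormal system of eigenfunctions $\phi_k$, with summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.*

This assumption is in force throughout. Our first two theorems give the trade-off.

**Theorem 1** *For every source and every $N\ge0$, the spectral perceptron has risk at most $\alpha$ whenever*
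$$T\ge K\log(2/\alpha)\;T_\star\Big(1+\frac{T_\star}{N+1}\Big)^{1/4}.$$

**Theorem 2** *Let $T_0\ge2$, $N\ge0$ and*
$$T\le c\;T_0\Big(1+\frac{T_0}{N+1}\Big)^{1/4}.$$
*Then every learner, even one that sees the raw curves and knows $\Sigma$, has risk at least $0.9$ on some source with $T_\star\le T_0$.*

Thus order $T_\star$ labels are sufficient to reach the oracle length within a constant factor, and in the worst case they are necessary. With sequences $L$ times longer than the oracle's, the requirement on $N+1$ falls to order $T_\star/L^4$. At length of order $T_\star^{5/4}$ no labels are needed.

**Remark 1** The classical mistake bound of Novikoff [1962] leads to the exponent $1/2$. We obtain $1/4$ by applying his argument to the predictable part of the weights. The proof also covers training sequences that are mislabelled independently with a fixed probability of at most $1/2$.

Theorem 1 requires a limit on what any function of the Gram matrix can do. For $u>0$ and $x\in\{0,\lambda_1,\lambda_2,\dots\}$, define the *resolution* $\eta_u(x)$ as the unique positive solution of
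$$\sum_k\frac{\lambda_k^2}{(|\lambda_k-x|+\eta_u(x))^2}=u.\tag{4}$$
This is a Lipschitz variant of a boundary function from random matrix theory [Silverstein and Choi, 1995, Biane, 1997]. For $f\in\mathcal H$ write $f_k=\langle f,\phi_k\rangle$, and put
$$D_{jk}=|\lambda_j-\lambda_k|+\eta_u(\lambda_j)+\eta_u(\lambda_k),\qquad\mathcal A_u(f)=\sum_{j,k}\frac{f_j^2f_k^2}{D_{jk}^2}.$$
Finally, let $u_\star=\min\{u\in\mathbb Z^+:\ u\,\mathcal A_u(\delta)\ge1\}$.

**Theorem 3** *For every source, $T_\star\asymp u_\star$.*

Informally, a Gram matrix of $u$ curves cannot separate eigenvalues near $x$ that are closer than $\eta_u(x)$. It sees the energy of the change only after blurring at that scale.

## 4 A Worked Example

Take the Brownian-type spectrum $\lambda_k=k^{-2}$ and $\delta=\rho\sqrt{\lambda_j}\,\phi_j$ with $\rho^4\le1/j$. At $x=\lambda_j$ and $\eta=r\lambda_j$ with $r\le1$, the sum in (4) is of order $r^{-2}+j/r$. Hence $u\mathcal A_u(\delta)\asymp\rho^4\min(u^2,u^3/j^2)$ for $u\ge Cj$. Since $\mathcal A_u$ increases with $u$, Theorem 3 gives
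$$T_\star\asymp\max\big(\rho^{-2},\ j^{2/3}\rho^{-4/3}\big).$$

For $\rho=j^{-1/4}$ and large $j$, the oracle length is of order $j$. The spectral perceptron attains it with order $j$ labels. FCUSUM needs length at least of order $\|\delta\|^{-2}=j^{5/2}$, because the change moves the norm of the CUSUM process by at most $\sqrt T\|\delta\|$. A test told the direction $O\phi_j$ needs only order $j^{1/2}$.

## 5 Conclusion and Discussion

A linear number of labels lets a simple learner extract the information in the functional embedding. Fewer labels can be offset by longer sequences at a fourth-root rate, and this rate cannot be improved.

The constants are universal, but we have not optimized or tuned them. Theorem 2 is a worst-case statement, so particular sources may need fewer labels. We treat the detection of one change in independent Gaussian noise. Localization, serial dependence and non-Gaussian curves remain open. If all sequences share the same orientation $O$, a learner on the raw curves can learn the direction of the change and may beat the Gram oracle.

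## A Additional Theoretical Results and Proofs

### A.1 Additional Theoretical Results

The main theorems rest on the following two results.

**Theorem 4** *Let $g_k$ be independent $N(0,I_m)$ and let $e\in\mathbb R^m$ be a unit vector. For $\theta\in\mathcal H$ put*
$$G_\theta=\sum_k(\sqrt{\lambda_k}\,g_k+\theta_ke)(\sqrt{\lambda_k}\,g_k+\theta_ke)^\top .$$
*Then $\mathrm{TV}(G_\theta,G_0)^2\lesssim\mathcal A_{Km}(\theta)/m$.*

**Theorem 5** *Theorem 1 holds with $u_\star$ in place of $T_\star$.*

### A.2 Proofs of Theoretical Results

For an index set $J$ and $z\in\mathbb C$ put
$$V(J)=\sum_{k\in J}\lambda_k^2,\qquad\Phi_J(z)=\sum_{k\in J}\frac{\lambda_k^2}{|z-\lambda_k|^2},$$
and write $\Phi$ when $J$ contains all indices. By (4), $\eta_u$ decreases in $u$, so $\mathcal A_u$ increases in $u$. Also,
$$|\eta_u(x)-\eta_u(x')|\le|x-x'|,\qquad u\le\Phi(x+i\eta_u(x))\le2u.\tag{5}$$

#### A.2.1 The limit of the Gram matrix

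**Lemma 1** *The planar set $U=\{\Phi_J>v\}$ has area at most $2\pi V(J)/v$.*

This is a weak-type bound for Poisson integrals of the kind in Sjögren [1977]. The proof uses the classical added-mass identity of potential flow.

**Proof.** By monotone convergence, assume that $J$ is finite and $v$ is a regular value. Let $y=\operatorname{Im}z$ and $f=y\Phi_J/v$. Then $f$ is harmonic outside $U$, equals $y$ on $\partial U$, and has leading term $yV(J)/(v|z|^2)$ at infinity. Let $\nu$ be the outer normal of $U$. Green's identity gives
$$\frac{2\pi V(J)}v=\oint_{\partial U}(f\partial_\nu y-y\partial_\nu f)=\oint_{\partial U}(y\partial_\nu y-f\partial_\nu f)=\operatorname{area}(U)+\int_{U^c}\|\nabla f\|^2.\qquad\square$$

The next lemma finds coordinates that carry little of the signal and half of the noise.

**Lemma 2** *Fix $u$ and $\theta$, and let $H=\{k:\theta_k^2\le10^4u^{-1}\lambda_k^2\sum_l\theta_l^2D_{kl}^{-2}\}$. Then*
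$$\sum_{k\in H}\theta_k^4/\lambda_k^2\le10^4\mathcal A_u(\theta)/u,$$
*and $\Phi_H(z)\ge\Phi(z)/2$ for every nonreal $z$ with $\Phi(z)\le u/8$.*

**Proof.** The first claim is immediate. Write $\eta_k=\eta_u(\lambda_k)$, and put
$$J_i=\{k:2^i\le|z-\lambda_k|<2^{i+1}\},\qquad J_i^+=J_{i-1}\cup J_i\cup J_{i+1}.$$
If $k\in J_i$ and $l\notin J_i^+$, then $|\lambda_k-\lambda_l|\ge|z-\lambda_l|/2$. Such $l$ therefore contribute at most $4\Phi(z)\le u/2$ to (4) at $x=\lambda_k$. Hence $\Phi_{J_i^+}>u/2$ on the open disc with centre $\lambda_k$ and radius $\eta_k$.

Take a finite subset of $J_i\setminus H$ and select disjoint discs greedily, by decreasing radius. Assign each index to a selected disc that meets its own and is at least as large. In a group whose selected disc has radius $r$, all $D_{kl}\le6r$.

Sum over the group the inequality that defines $H^c$. This gives $V(\text{group})\le36ur^2/10^4$. By Lemma 1, the selected radii satisfy $\sum r^2\le4V(J_i^+)/u$. So $V(J_i\setminus H)\le0.0144\,V(J_i^+)$, and
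$$\Phi_{H^c}(z)\le0.0144\sum_i4^{-i}V(J_i^+)\le0.0144\cdot21\,\Phi(z)\le\Phi(z)/2.\qquad\square$$

**Lemma 3** *Let $W_k=g_kg_k^\top-I_m$ and $1\le r\le m$. Let $P=\sum_{\mathbf k}c(\mathbf k)W_{k_1}\cdots W_{k_r}$, summed over tuples of distinct indices. Then every entry satisfies $\mathbb EP_{ab}^2\le C^rm^{r-1}\sum_{\mathbf k}c(\mathbf k)^2$.*

**Proof.** Terms with different index sets are uncorrelated. We have
$$\mathbb E(W_k)_{ab}(W_k)_{a'b'}=\mathbb I\{a=a',b=b'\}+\mathbb I\{a=b',b=a'\},$$
which is also the entry covariance of a GOE matrix $W$.

Fix an index set. The covariance matrix of its $r!$ orderings has nonnegative entries. Each row sum equals the total of those Wick pairings in $\mathbb E[(W^r)_{ab}^2]$ that match every factor of one copy with a factor of the other. All pairings are nonnegative, so this total is at most $\operatorname{Var}(W^r)_{ab}$.

By the Gaussian Poincaré inequality, this variance is at most $2r^2\mathbb E\|W\|^{2r-2}\le C^rm^{r-1}$. The row sum bounds the norm of the covariance matrix. $\square$

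**Lemma 4** *Let $H_0$ be finite with $\sum_{k\in H_0}\min(\lambda_k/\eta,1)^2\ge2(m+4)$, and let $G'=\sum_{k\in H_0}\lambda_kg_kg_k^\top$. There is a matrix function $S$ of $(g_k)_{k\in H_0}$ such that $\mathbb E\|S\|_F^2\lesssim m^2/\eta^2$ and*
$$\mathbb E[Se^{i\operatorname{tr}AG'}]=2iA\,\mathbb Ee^{i\operatorname{tr}AG'}\quad\text{for all real symmetric }A.$$

**Proof.** Cut $H_0$ into consecutive groups of $m+4$ indices, by decreasing eigenvalue. Let $\ell_a$ be the least eigenvalue of the $a$th complete group. It bounds all later eigenvalues, so the hypothesis gives $\sum_a\ell_a^2\ge\eta^2$.

Let $\Lambda$ be the diagonal matrix of eigenvalues of group $a$, and let $G_a$ be its part of $G'$. By polar decomposition, $G_a$ has density
$$f(x)\propto(\det x)^{3/2}\int\exp\big(-\tfrac12\operatorname{tr}(xU\Lambda^{-1}U^\top)\big)\,dU$$
on the positive cone, where $U$ is uniform subject to $UU^\top=I_m$. Its extension by zero is $C^1$. Integration by parts shows that $S_a=-2\nabla\log f(G_a)$ satisfies the required identity.

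Moreover, $\|S_a\|_F\le3\operatorname{tr}G_a^{-1}+\sqrt m/\ell_a$. The matrix $G_a/\ell_a$ dominates a standard Wishart matrix whose inverse has diagonal entries distributed as $1/\chi^2_5$. Hence $\mathbb E\|S_a\|_F^2\lesssim m^2/\ell_a^2$. The $S_a$ are independent and centred. As in Stam's inequality, take $S=\sum_a\ell_a^2S_a/\sum_a\ell_a^2$. $\square$

**Proof of Theorem 4.** By rotation invariance, let $e$ be a coordinate vector. Put $u=Km$ with $K$ large and $\mathcal A=\mathcal A_u(\theta)$. Take $H$ from Lemma 2.

*Step 1: removing the signal on $H$.* Giving the $\theta_k$ independent random signs does not change the law of $G_\theta$. Setting $\theta_k=0$ on $H$ therefore costs a $\chi^2$-divergence of at most $\prod_{k\in H}\cosh(\theta_k^2/\lambda_k)-1$. By Lemma 2, the squared total variation of this step is $\lesssim\mathcal A/m$.

From now on $\theta$ vanishes on $H$. By lower semicontinuity of total variation, we may also assume that it has finite support. The index $j$ ranges over this support.

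*Step 2: a score identity.* For real symmetric $A$ let $R(\lambda)=2iA(I-2i\lambda A)^{-1}$. These matrices commute, and
$$R(\lambda)=R(\lambda')+(\lambda-\lambda')R(\lambda')R(\lambda).\tag{6}$$
For $s\in[0,1]$, the characteristic function of $G_{\sqrt s\theta}$ is
$$\varphi_s(A)=\varphi_0(A)\exp\Big(\frac s2\sum_j\theta_j^2\,e^\top R(\lambda_j)e\Big)\ne0.$$
Fix $s>0$ and write $[U]=\mathbb E[Ue^{i\operatorname{tr}AG_{\sqrt s\theta}}]/\varphi_s(A)$. This operation is multiplicative on functions of disjoint sets of the $g_k$. We shall construct a real random variable $\Psi_s$, not depending on $A$, with
$$[\Psi_s]=\sum_j\theta_j^2\,e^\top R(\lambda_j)e\ \text{ for all }A,\qquad\mathbb E\Psi_s^2\lesssim\mathcal A/m.\tag{7}$$
Then $\varphi_1-\varphi_0=\frac12\int_0^1\mathbb E[\Psi_se^{i\operatorname{tr}AG_{\sqrt s\theta}}]\,ds$. Uniqueness of Fourier transforms gives $\mathrm{TV}\le\sup_s\mathbb E|\Psi_s|$, which proves the theorem.

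We use two building blocks. First, $[W_k]=\lambda_kR(\lambda_k)$ for $k\in H$. Second, let $a=\theta_j\sqrt{s/\lambda_j}$ and $y=g_j+ae$. Then $[y/a-e]=\lambda_jR(\lambda_j)e$. Conditioning on the unordered pair $\pm y$ shows that
$$v_j=\lambda_j^{-1}\big(a^{-1}\tanh(a\,e^\top y)\,y-e\big)$$
satisfies $[v_j]=R(\lambda_j)e$ and $\mathbb Ev_j=0$. Also $\mathbb Ev_jv_j^\top\preceq10\lambda_j^{-2}I$. This follows from Jensen's inequality if $|a|\ge1$, and from $|\tanh x|\le|x|$ otherwise.

*Step 3: a random Newton expansion.* Put
$$u'=u/16,\qquad\eta_j'=\eta_{u'}(\lambda_j),\qquad\eta_0'=\eta_{u'}(0),\qquad z_j=\lambda_j+i\eta_j',$$
$$p_{jk}=\frac{6\lambda_k^2}{u'|z_j-\lambda_k|^2},\qquad b_{jk}=\frac{\lambda_j-\lambda_k}{\lambda_k}.$$
By (5) and Lemma 2,
$$3\le\sum_{k\in H}p_{jk}\le12,\qquad p_{jk}b_{jk}^2\le6/u'.\tag{8}$$

Call $j$ *low* if $\lambda_j\le\eta'_0/2$, and *high* otherwise. By (5), high indices have $\eta_j'\le3\lambda_j$. Low indices have $\eta_j'\asymp\eta_0'$ and $p_{jk}\lesssim\min(\lambda_k/\eta_0',1)^2/u'$.

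Since $\Phi_H(i\eta_0')\ge u'/2$, there is a finite $H_0\subset H$ with
$$2m+8\le\sum_{k\in H_0}\min(\lambda_k/\eta_0',1)^2\le2m+9.$$
For low $j$ and large $K$, the set $H_0$ has $p_j$-weight at most $1$, and every $p_{jk}\le1/m$. Take $S$ from Lemma 4, so that $[S]=R(0)$. Let $\tilde v_j=S(e+\lambda_jv_j)$ for low $j$ and $\tilde v_j=v_j$ for high $j$. By (6), $[\tilde v_j]=R(\lambda_j)e$ in both cases.

For each $j$, draw $k_1,k_2,\dots$ without replacement, with probabilities proportional to $p_{jk}$. Draw from $H$ if $j$ is high and from $H\setminus H_0$ if $j$ is low. Stop after $m$ draws, or as soon as the weight drawn exceeds $1$. Let $\sigma_j$ be the number of draws, and let $\pi_j(\mathbf k)$ be the probability that the path begins with $\mathbf k$. At each draw the remaining weight is at least $1$, so
$$\pi_j(\mathbf k)\le\prod_lp_{jk_l}.$$

Iterate (6) along the path, with $\lambda=\lambda_j$ and $\lambda'=\lambda_{k_1},\lambda_{k_2},\dots$, and average over paths. This gives the identity in (7) for
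$$\Psi_s=\sum_{r=1}^m\sum_{\mathbf k\in H^r}c(\mathbf k)\,e^\top W_{k_1}\cdots W_{k_r}e+\sum_j\theta_j^2\,e^\top P_j\tilde v_j,\tag{9}$$
where
$$c(\mathbf k)=\sum_j\frac{\theta_j^2\,\pi_j(\mathbf k)}{\lambda_{k_r}}\prod_{l<r}b_{jk_l},\qquad P_j=\sum_{\text{complete paths }\mathbf k}\pi_j(\mathbf k)\prod_lb_{jk_l}W_{k_l}.$$
The estimates below show that these series converge in $L^2$.

*Step 4: the second moment.* Since $|z_j-\bar z_{j'}|\le|z_j-\lambda_k|+|z_{j'}-\lambda_k|$,
$$\sum_k\frac{p_{jk}p_{j'k}}{\lambda_k^2}\le\frac{72\,(\Phi(z_j)+\Phi(z_{j'}))}{u'^2\,|z_j-\bar z_{j'}|^2}\lesssim\frac1{u'D_{jj'}^2}.$$
By (8) and Cauchy–Schwarz, $\sum_{k\in H}p_{jk}p_{j'k}|b_{jk}b_{j'k}|\le72/u'$. Therefore
$$\sum_{\mathbf k\in H^r}c(\mathbf k)^2\lesssim(72/u')^{r-1}\mathcal A/u'.$$
By Lemma 3, the first sum in (9) has second moment $\lesssim\mathcal A/m$ when $K$ is large. Lemma 3 and (8) also give
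$$\mathbb E\|P_j^\top e\|^2\le\sum_{\text{complete }\mathbf k}\pi_j(\mathbf k)\,(6Cm/u')^{|\mathbf k|}\le\mathbb E\,4^{-\sigma_j}.$$

Let $j$ be high. We claim that $4^{-\sigma_j}\lambda_j^{-2}\lesssim1/(m\eta_j'^2)$ on every path. If $\sigma_j=m$, this follows from $\eta'_j\le3\lambda_j$. Otherwise some drawn $k$ has $p_{jk}>1/\sigma_j$, so $|z_j-\lambda_k|^2\le\sigma_j\lambda_k^2/(4m)$. Then $\lambda_k\le2\lambda_j$ and $\eta_j'^2\le\sigma_j\lambda_j^2/m$, which proves the claim.

The high terms in the second sum of (9) are orthogonal, because the $v_j$ are centred and independent of each other and of all the $P_j$. Their total second moment is thus $\lesssim\sum_j\theta_j^4/(m\eta_j'^2)\lesssim\mathcal A/m$.

For low $j$ we have $\sigma_j=m$. By independence, $e^\top P_j\tilde v_j$ has $L^2$-norm $\lesssim2^{-m}m^{3/2}/\eta_0'\lesssim1/(\sqrt m\,\eta_0')$. For two low indices $D_{jj'}\le4\eta_0'$, so $(\sum_{j\text{ low}}\theta_j^2)^2\le16\eta_0'^2\mathcal A$. The triangle inequality completes the proof of (7). $\square$

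#### A.2.2 Analysis of the spectral perceptron

Consider one replicate, with $n$ larger than a universal constant. The law of the features does not depend on $(O,\mu,t^*)$, so take $O=I$. All contrasts are independent Gaussian with covariance $\Sigma$. In a positive sequence the $Y_l$ have mean $\theta=\sqrt{h/2}\,\delta$. All other means are zero.

With independent $g_k\sim N(0,I_n)$ we can write
$$Z^*f=\frac1{\sqrt n}\sum_k\sqrt{\lambda_k}f_kg_k,\qquad G=\frac1n\sum_k\lambda_kg_kg_k^\top,\qquad\Gamma:=Z^*\Sigma Z=\frac1n\sum_k\lambda_k^2g_kg_k^\top.$$
Gaussian integration by parts and the Poincaré inequality extend to these series by truncation.

Let $k_1=\lceil n/16\rceil$ and $k_2=\lceil\kappa n\rceil$. Subscripts $\mathrm h$ and $\mathrm t$ denote the parts with $k\le k_1$ and $k>k_1$. This head–tail split follows Tsigler and Bartlett [2023]. Put
$$\tau=\frac1n\sum_{k>k_1}\lambda_k,\qquad\ell^2=\frac1n\sum_k\min(\lambda_k,\lambda_{k_1})^2,\qquad\ell'^2=\frac1n\sum_k\min(\lambda_k,\lambda_{k_2})^2.$$
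Then $\lambda_{k_1}\le4\ell$, $\lambda_{k_2}\le\ell'/\sqrt\kappa$ and $\ell\le\ell'$. Let $\gamma=\hat\gamma+\tau-\hat\lambda_n$, so that $M=G-\tau+\gamma$. Let $\Xi$ be the least number with
$$\Gamma\preceq\Xi\big((G-\tau)^2+\ell^2\big).$$

We use two standard facts. First, the singular values of a standard Gaussian $d\times d'$ matrix, $d\le d'$, lie within $\sqrt d+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Second, for standard Gaussian $g_k\in\mathbb R^d$, weights $a_k\ge0$ and $t\ge d$, Bernstein's inequality and a net argument give, with probability at least $1-e^{-t}$,
$$\Big\|\sum_ka_k(g_kg_k^\top-I)\Big\|\lesssim\Big(t\sum_ka_k^2\Big)^{1/2}+t\max_ka_k.\tag{10}$$

**Lemma 5** *For suitable $\kappa$ and $K_1$, there is an event $\mathcal G$, determined by $Z$ and of probability at least $1-Ce^{-cn}$, on which the following hold.*

*(i) The singular values of $n^{-1/2}(g_1,\dots,g_{k_1})$ lie in $[1/2,3/2]$.*

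*(ii) $\|G_{\rm t}-\tau\|\lesssim\ell$, $\|\Gamma_{\rm t}\|\lesssim\ell^2$ and $\|Z^*\theta_{\rm t}\|^2\le8\ell\|\theta_{\rm t}\|^2$.*

*(iii) $\max(64\ell,\,4\|G_{\rm t}-\tau\|)\le\gamma\asymp\hat\gamma\lesssim\ell'$.*

*(iv) $\Xi\lesssim1$ and $\|M^{-1}\Gamma M^{-1}\|\lesssim1$.*

*Moreover, $\mathbb E[\Xi;\mathcal G^c]\lesssim1/n$.*

**Proof.** Parts (i) and (ii) follow from the two facts above and a $\chi_n^2$ tail bound.

By interlacing, $|\hat\lambda_n-\tau|\le\|G_{\rm t}-\tau\|$. Interlacing and (10), applied to the indices $k\ge k_2$, give $\hat\lambda_{k_2}-\hat\lambda_n\lesssim\ell'$.

For a lower bound, consider the block of $G$ with rows $1,\dots,k_2$ and columns $k_2+1,\dots,n$. It is also a block of $G-\hat\lambda_nI$, so its least singular value is at most $\hat\lambda_{k_2}-\hat\lambda_n$. Let $g_k'$ consist of the first $k_2$ coordinates of $g_k$. Given all the $g'_k$, the columns of the block are independent centred Gaussian vectors with covariance $n^{-2}\sum_k\lambda_k^2g_k'g_k'^\top$.

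Apply (10) with $a_k=\min(\lambda_k,\lambda_{k_1})^2$ and $d=t=k_2$. For small $\kappa$, this covariance dominates $\ell^2I/(2n)$. The first fact then gives $\hat\lambda_{k_2}-\hat\lambda_n\ge\ell/3$. Taking $K_1$ large proves (iii).

Let $\varsigma$ be the least singular value in (i). Then
$$\varsigma^2\Gamma_{\rm h}\preceq G_{\rm h}^2\preceq2(G-\tau)^2+2\|G_{\rm t}-\tau\|^2,$$
so
$$\Xi\le2\varsigma^{-2}\big(1+\|G_{\rm t}-\tau\|^2/\ell^2\big)+\|\Gamma_{\rm t}\|/\ell^2 .$$
By (iii), $(G-\tau)^2+\ell^2\preceq2M^2$, which gives (iv).

Finally, bound $\varsigma^{-2}$ by $n$ times the trace of an inverse Wishart matrix, and integrate (10). This gives $\mathbb E\Xi^2\lesssim n^2$. The last claim follows from Cauchy–Schwarz. $\square$

**Lemma 6** *Let $\mathfrak m=\langle\theta,F\theta\rangle$. On $\mathcal G$, for every $\eta\ge\ell'$,*
$$\mathfrak m\gtrsim\frac\gamma\eta\sum_{\lambda_k\le\eta}\theta_k^2,\qquad\|\Sigma^{1/2}F\theta\|^2\lesssim\gamma\mathfrak m,\qquad\|\Sigma^{1/2}F\Sigma^{1/2}\|_F^2\lesssim n\gamma^2.$$

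**Proof.** For $f\in\mathcal H$ write $r=Ff$ and $\beta=\beta(f)$. The equation $M\beta=Z^*f$ gives
$$Z^*r_{\rm h}=(G_{\rm t}-\tau+\gamma)\beta-Z^*f_{\rm t}.$$
By Lemma 5(i), $\|\Sigma^{1/2}r_{\rm h}\|\le2\|Z^*r_{\rm h}\|$. Also $\|\Sigma^{1/2}r_{\rm t}\|\le\|\Sigma^{1/2}f_{\rm t}\|+\|\Gamma_{\rm t}\|^{1/2}\|\beta\|$. Hence
$$\|\Sigma^{1/2}Ff\|^2\lesssim\gamma^2\|\beta\|^2+\|Z^*f_{\rm t}\|^2+\|\Sigma^{1/2}f_{\rm t}\|^2.\tag{11}$$
Averaging over $f\sim N(0,\Sigma)$ and using Lemma 5 gives the third claim.

Now take $f=\theta$. Then
$$\begin{aligned}\mathfrak m&=\|r_{\rm h}\|^2+\|\theta_{\rm t}\|^2-2\langle\beta,Z^*\theta_{\rm t}\rangle+\beta^\top(G_{\rm t}-\tau+\gamma)\beta\\&\ge\|r_{\rm h}\|^2+\tfrac12\|\theta_{\rm t}\|^2+\tfrac\gamma4\|\beta\|^2.\end{aligned}$$
Together with (11), this gives the second claim. Since $\theta_k=r_k+\sqrt{\lambda_k/n}\,g_k^\top\beta$, we have
$$\sum_{k\le k_1,\ \lambda_k\le\eta}\theta_k^2\le2\|r_{\rm h}\|^2+5\eta\|\beta\|^2.$$
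The first claim follows, because $\gamma\lesssim\eta$. $\square$

Next we need a local spectral estimate with no logarithmic loss. We use integration by parts and the Poincaré inequality, in the manner of Pastur and Shcherbina [2011]. Let
$$\psi(z)=z+\frac1n\sum_k\frac{z\lambda_k}{z-\lambda_k}.$$
If $\Phi(z),\Phi(z')\le n/2$ and $\operatorname{Im}z>0$, direct calculation and Cauchy–Schwarz give
$$|\psi(z)-\psi(z')|\ge\tfrac12|z-z'|,\qquad\tfrac12\le\frac{\operatorname{Im}\psi(z)}{\operatorname{Im}z}\le1,\qquad|\psi(z)-\tau|\le2|z|+\ell.\tag{12}$$

**Lemma 7** *Let $x\ge\ell/2$ be an eigenvalue of $\Sigma$. Suppose that $0<y\le x$ and $\Phi(x+iy)\le\epsilon_0n$, with $\epsilon_0$ below a small universal constant. Then $Q=(\psi(x+iy)-G)^{-1}$ satisfies*
$$\mathbb E\|Q\|_F^2\lesssim n/x^2,\qquad\mathbb E\|Qg_k\|^2\gtrsim n/y^2\ \text{ whenever }|\lambda_k-x|\le y.$$

**Proof.** For $t\ge y$ put $z=x+it$ and $\zeta=\psi(z)$. Then $\Phi(z)\le\epsilon_0n$. Since $x$ is an eigenvalue, also $|z|^2\le2\epsilon_0nt^2$. Define
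$$Q=(\zeta-G)^{-1},\qquad q=n^{-1}\operatorname{tr}Q,\qquad\omega=1/\mathbb Eq,$$
$$a_k=n^{-1}g_k^\top Qg_k,\qquad b_k=n^{-1}\mathbb E\|Qg_k\|^2\le4/t^2,$$
$$b=n^{-1}\sum_k\lambda_k^2b_k=n^{-1}\mathbb E\operatorname{tr}(\Gamma Q^*Q).$$
Integration by parts in $g_k$ gives
$$\mathbb Ea_k=\frac{1+\omega\lambda_kr_k}{\omega-\lambda_k},\qquad r_k=\mathbb E[(q-\mathbb Eq)a_k]+n^{-2}\,\mathbb E\,g_k^\top Q^2g_k.\tag{13}$$

Since $\nabla_{g_k}q=2n^{-2}\lambda_kQ^2g_k$, the Poincaré inequality gives $\operatorname{Var}q\lesssim b/(nt)^2$. Split according to whether $\|g_k\|^2\le2n$, and use $|q|\le2/t$ on the complement. This yields
$$\mathbb E\big[|q-\mathbb Eq|^2\|g_k\|^2/n\big]\lesssim(1+b)/(nt)^2.$$
By Cauchy–Schwarz,
$$|r_k|\lesssim\frac{\sqrt{(1+b)b_k}}{nt}.\tag{14}$$
Insert (13) into $\zeta\,\mathbb Eq-1=n^{-1}\sum_k\lambda_k\mathbb Ea_k$, and apply Cauchy–Schwarz again:
$$|\psi(z)-\psi(\omega)|\lesssim\frac{|\omega|^2}{nt}(1+b)\sqrt{\Phi(\omega)/n}.\tag{15}$$

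Suppose that $|\omega-z|\le t/4$. Then $\Phi(\omega)\le2\epsilon_0n$, and
$$n^{-1}\mathbb E\|Q\|_F^2=\frac{\operatorname{Im}\omega}{|\omega|^2\operatorname{Im}\zeta}\lesssim|z|^{-2}.\tag{16}$$
By (12), $b\lesssim\mathbb E[\Xi(1+|z|^2\|Q\|_F^2/n)]$. Use (16) on $\mathcal G$. On $\mathcal G^c$, use $|z|^2\|Q\|^2\lesssim n$ and Lemma 5. This gives $b\lesssim1$. Now (12) and (15) imply $|\omega-z|\le C\epsilon_0t\le t/8$.

As $t\to\infty$ we have $|\omega-z|=o(t)$, and $\omega$ is continuous in $t$. So $|\omega-z|\le t/8$ holds down to $t=y$. There (16) is the first claim. For $|\lambda_k-x|\le y$, (13) and (14) give
$$b_k\operatorname{Im}\zeta=-\operatorname{Im}\mathbb Ea_k\ge\frac cy-\frac{Cx^2}{ny^3}\ge\frac{c-C\epsilon_0}y,$$
which is the second claim. $\square$

Let $s=\mathbb E[\xi\mid Z]$ in a positive sequence, so that
$$s_i=\frac{\langle\hat v_i,Z^*\theta\rangle^2}{(\hat\lambda_i-\tau+\gamma)^2}\ge0.$$
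Put $L=h/n$. The next lemma says that either the ridge residual sees the change, or some fixed linear function of the features does.

**Lemma 8** *There are universal constants $K_0$, $c$ and $p\le1/2$ such that, if $n\ge K_0u_\star$, one of the following holds.*

*(a) $\mathfrak m\ge cL\sqrt n\,\gamma$ on $\mathcal G$.*

*(b) Some deterministic unit vector $w^*\ge0$ satisfies $\mathbb P(\mathcal G,\ \langle w^*,s\rangle\ge cL)\ge2p$.*

**Proof.** *Step 1: cells.* Let $u=n/K_0$, $\eta=\eta_u$ and $\eta_0=\eta(0)$. Since $u\ge u_\star$, we have $\mathcal A_u(\theta)\ge nL^2/4$. For large $K_0$ we have $\eta_0\ge\ell'$, because
$$\sum_k\frac{\lambda_k^2}{(\lambda_k+\ell')^2}\ge\frac{\kappa n}4\ge u.$$

Let $\epsilon\le1/3$ be a constant fixed in Step 2. Put $I_0=[0,\eta_0/2]$. Cover the finitely many remaining eigenvalues by disjoint intervals $I_a=[x_a,x_a+y_a)$, $a\ge1$. Here $x_a$ is the least eigenvalue not yet covered, and $y_a=\epsilon\,\eta(x_a)\le x_a$. Let $\Theta_a=\sum_{\lambda_k\in I_a}\theta_k^2$.

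By (5), $|I_a|\le\eta(\lambda_j)$ whenever $\lambda_j\in I_a$. Let $d_{ab}$ be the infimum of $D_{jk}$ over $\lambda_j\in I_a$ and $\lambda_k\in I_b$. Then $d_{ab}\ge\max(|x-x'|,|I_a|)$ for all $x\in I_a$ and $x'\in I_b$. Integrating over $x'$ gives $\sum_b|I_a||I_b|/d_{ab}^2\le4$. By Schur's test,
$$\sum_{a\ge0}\frac{\Theta_a^2}{|I_a|^2}\ge\frac{\mathcal A_u(\theta)}4\ge\frac{nL^2}{16}.$$
If the term $a=0$ is at least half of this sum, Lemma 6 gives (a). So assume that
$$E:=\sum_{a\ge1}\Theta_a^2/y_a^2\gtrsim nL^2.$$

*Step 2: the signal of a cell stays in a window.* We have $\Phi(x_a+iy_a)\le2u/\epsilon^2=\epsilon_0n$. Once $\epsilon$ is fixed, $\epsilon_0$ can be made as small as needed by increasing $K_0$. Let $J_a$ be the interval with centre $\operatorname{Re}\psi(x_a+iy_a)$ and radius $C_1y_a$. Let $\Pi_a$ be the spectral projection of $G$ on $J_a$.

Eigenvalues outside $J_a$ contribute at most $n/(C_1y_a)^2$ to $\mathbb E\|Qg_k\|^2$. For a large universal $C_1$, Lemma 7 therefore gives
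$$\mathbb E\|\Pi_ag_k\|^2\gtrsim n\quad(\lambda_k\in I_a),\qquad\mathbb E\,\#\{i:\hat\lambda_i\in3J_a\}\lesssim ny_a^2/x_a^2.\tag{17}$$
Here $3J_a$ is the concentric dilation. Fix $\epsilon=1/(32C_1)$.

Let $\theta^a$ be the part of $\theta$ in cell $a$, and let $\sigma^2=\|\Sigma^{1/2}\theta^a\|^2\ge x_a\Theta_a$. Changing the sign of any $g_k$ preserves $G$, so cross terms vanish and $\mathbb E\|\Pi_aZ^*\theta^a\|^2\gtrsim\sigma^2$. Also $\mathbb E\|Z^*\theta^a\|^4\le3\sigma^4$. By the Paley–Zygmund inequality, $\|\Pi_aZ^*\theta^a\|^2\gtrsim\sigma^2$ with probability bounded below.

Now change the signs of all $g_k$ outside the cell. For at least one of the two choices, $\|\Pi_aZ^*\theta\|\ge\|\Pi_aZ^*\theta^a\|$. On $\mathcal G$, (12) gives $\hat\lambda_i-\tau+\gamma\lesssim x_a$ for $\hat\lambda_i\in J_a$. Thus, for a universal $p_1>0$ that does not depend on $\epsilon_0$,
$$\mathbb P\Big(\mathcal G,\ \sum_{i:\hat\lambda_i\in J_a}s_i\ge c\,\Theta_a/x_a\Big)\ge p_1.\tag{18}$$

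*Step 3: from windows to ranks.* Let $\tilde\lambda_i$ be $\hat\lambda_i$ clipped to $3J_a$. The squared gradient of $\hat\lambda_i$ is
$$4n^{-1}\hat v_i^\top\Gamma\hat v_i\le4n^{-1}\Xi\big((\hat\lambda_i-\tau)^2+\ell^2\big).$$
The Poincaré inequality gives $\operatorname{Var}\tilde\lambda_i\lesssim x_a^2/n\le\epsilon_0y_a^2$.

Define the deterministic set $R_a=\{i:\mathbb E\tilde\lambda_i\in2J_a\}$. By Chebyshev's inequality, each $i\in R_a$ has $\mathbb P(\hat\lambda_i\in3J_a)\ge1/2$. Apply the same inequality to the nearest rank whose mean lies above $2J_a$, and to the nearest whose mean lies below it. Since the eigenvalues are ordered, all those in $J_a$ have ranks in $R_a$ with probability at least $1-C\epsilon_0$. So (18) holds for the sum over $R_a$, with $p_1/2$ in place of $p_1$.

Set $w=\sum_{a\ge1}(\Theta_ax_a/y_a^2)\mathbf 1_{R_a}$. A weighted average of indicators, each of mean at least $p_1/2$, is at least $p_1/4$ with probability at least $p_1/4$. Using the weights $\Theta_a^2/(y_a^2E)$, we obtain
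$$\mathbb P(\mathcal G,\ \langle w,s\rangle\ge cE)\ge p_1/4.$$

*Step 4: the norm of $w$.* If $3J_a$ meets $3J_b$, then (12) gives $|x_a-x_b|\le(\eta(x_a)+\eta(x_b))/4$. Then $\eta(x_a)\asymp\eta(x_b)$ by (5). Since the cells are disjoint, the windows $3J_a$ have bounded overlap.

Use $\mathbb I\{i\in R_a\}\le2\,\mathbb P(\hat\lambda_i\in3J_a)$, Jensen's inequality and (17):
$$\|w\|^2\lesssim\sum_{a\ge1}\frac{\Theta_a^2x_a^2}{y_a^4}\,\mathbb E\,\#\{i:\hat\lambda_i\in3J_a\}\lesssim nE.$$
Since $\sqrt{E/n}\gtrsim L$, (b) holds with $w^*=w/\|w\|$ and $p=p_1/8$. $\square$

**Proof of Theorem 5.** For large $K$, the hypothesis and (2) give $n\ge K_0u_\star$ and $L\ge K_3(n/N')^{1/4}$. Condition on $\mathcal G$ in each of the at most $n$ sequences used. They remain independent, and the expected score changes by at most $Cne^{-cn}\le p/16$. Implicit constants below do not depend on $K_2$ or $K_3$.

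*Step 1: moments.* By Lemma 5(iv), the conditional covariance of $\beta(Y_l)$ has bounded norm. The variance formula for Gaussian quadratic forms gives
$$\operatorname{Cov}(\xi\mid Z)\preceq C(I+\operatorname{diag}s).\tag{19}$$
Given $Z$, the first alarm statistic therefore has mean $\|s\|^2$ and variance $\lesssim n+\|s\|^3$. By Lemma 6, the second has mean $\mathfrak m$ and variance $\lesssim n\gamma^2+\gamma\mathfrak m$. For a negative sequence these statements hold with $s=0$ and $\mathfrak m=0$. In that case $\mathbb P(\chi=1)\lesssim K_2^{-2}$ and $\mathbb E\xi\xi^\top\preceq CI$.

For a positive sequence let
$$\Omega=\mathbb E[(1-\chi)\xi\xi^\top],\qquad\pi=\mathbb P\big(\langle\xi^{(2)},\xi^{(3)}\rangle\le K_2\sqrt n\ \big|\ Z\big).$$
By hypercontractivity, a Gaussian polynomial of degree at most four has fourth central moment at most $9^4$ times its squared variance. So if $\|s\|^2\ge2K_2\sqrt n$, then $\pi\lesssim(n+\|s\|^3)^2/\|s\|^8$. In all cases $\pi\|s\|^2\lesssim K_2\sqrt n$. The $\xi^{(l)}$ are independent given $Z$, so (19) yields
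$$\|\Omega\|_F\le\mathbb E\big[\pi\,\|ss^\top+C(I+\operatorname{diag}s)\|_F\big]\lesssim K_2\sqrt n.\tag{20}$$

*Step 2: false alarms.* An update in (3) occurs only if $\chi_r=0$ and $\langle w_{r-1},\xi_r\rangle\le\vartheta$. Hence
$$\mathbb E\|w_r\|^2\le N'(2\vartheta+\operatorname{tr}\Omega)\lesssim K_2nN'.$$
By Chebyshev's inequality, the expected score of a negative sequence is $\lesssim1/K_2$. Fix $K_2$ so that it is at most $p/8$.

*Step 3: power.* Let $\mathcal P$ be the expected score of a positive sequence. We show that $\mathcal P\ge p/2$ for large $K_3$. In case (a) of Lemma 8, the second alarm fires with probability at least $1/2$, which suffices.

In case (b), let $U=\langle w^*,\xi\rangle$. Given $Z$, it has mean $\langle w^*,s\rangle\ge0$ and variance $\lesssim1+\langle w^*,s\rangle$. Therefore
$$\mathbb E\max(-U,0)\lesssim1,\qquad\mathbb P(U\ge cL/2)\ge p.$$
Run (3) for one more round, on a fictitious positive example. Let $\mathcal F_r$ be generated by the first $r$ examples, and put
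$$m_r=\mathbb E[w_r-w_{r-1}\mid\mathcal F_{r-1}],\qquad d_r=m_1+\dots+m_r,\qquad e_r=w_r-d_r.$$
The probability of no update, averaged over the $N'$ rounds, equals $\mathcal P$. Thus
$$\mathbb E\langle w^*,d_{N'}\rangle\ge N'\Big(\frac{cL}2(p-\mathcal P)-C\Big).\tag{21}$$

For any $\mathcal F_{r-1}$-measurable vector $v$, we have $\langle v,m_r\rangle^2\le v^\top\Omega v$. The martingale $e_r$ satisfies $\mathbb Ee_re_r^\top\preceq r\Omega$. With (20) and the update rule, these give
$$\|m_r\|^2\lesssim\vartheta,\qquad\mathbb E|\langle e_{r-1},m_r\rangle|\le\sqrt{N'}\,\|\Omega\|_F\lesssim\vartheta,\qquad\langle w_{r-1},m_r\rangle\le\vartheta.$$
Since
$$\|d_r\|^2-\|d_{r-1}\|^2=2\langle w_{r-1}-e_{r-1},m_r\rangle+\|m_r\|^2,$$
we get $\mathbb E\|d_{N'}\|^2\lesssim N'\vartheta$. Comparison with (21) yields
$$L(p-\mathcal P)\lesssim1+\sqrt{\vartheta/N'}\lesssim\sqrt{K_2}\,(n/N')^{1/4}.$$
So $\mathcal P\ge p/2$ for large $K_3$.

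*Step 4: amplification.* Without the conditioning, the expected score is at most $3p/16$ for a negative sequence and at least $7p/16$ for a positive one. The $B$ replicates are independent. By Hoeffding's inequality, each error probability is at most $\exp(-Bp^2/32)\le\alpha/2$. $\square$

Under the mislabelling in Remark 1, (20) holds for the training mixture. The first term in (21) loses at most a factor $2$ when $\mathcal P\le p$. The rest of the proof is unchanged.

#### A.2.3 Proofs of the main theorems

**Proof of Theorems 1 and 3.** When $\mu=0$, the Gram matrix of a positive sequence is $G_\theta$ with $m=T$ and $\theta=\sqrt{T-t^*}\,\delta$. Here $e$ is the normalized indicator of $\{t>t^*\}$. At $T=T_\star$ its total variation distance from $G_0$ is at least $1/2$. Theorem 4 gives $T_\star\mathcal A_{KT_\star}(\delta)\gtrsim1$. Since $\mathcal A_u$ increases with $u$, we get $u_\star\lesssim T_\star$. Theorem 1 now follows from Theorem 5.

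Conversely, the oracle can simulate $N=u_\star$ training sequences and run the spectral perceptron with $\alpha=1/2$. Randomization does not help in a test between two simple hypotheses. So Theorem 5 gives $T_\star\lesssim u_\star$. $\square$

**Proof of Theorem 2.** We apply the second moment method [Ingster and Suslina, 2003] to the posterior given the training data. Let $n=\lfloor T_0/K\rfloor$, where $T_\star\le Ku_\star$, and let $L=T/n$. For small $c$ the statement is vacuous unless $n\ge4$.

*Step 1: the sources.* Take $\lambda_j=4^{-j}$. For $j\le n/4$, (4) gives $n\le\lambda_j^2/\eta_n(\lambda_j)^2+2j$. Hence $\eta_n(\lambda_j)^2\le2\lambda_j^2/n$.

Let $k,g$ be positive integers with $kg\le n/4$. Divide the first $kg$ indices into $k$ groups of size $g$. Form $S$ by choosing one index uniformly from each group, and put
$$\delta=\rho\sum_{j\in S}\sqrt{\lambda_j}\,\phi_j,\qquad\rho^4=\frac8{kn^2}.$$
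The diagonal terms alone give $n\mathcal A_n(\delta)\ge1$. So $T_\star\le T_0$ for every $S$.

*Step 2: the divergence.* In each sequence take $\mu=0$ and $t^*=\lfloor T/2\rfloor$, and let $O$ multiply the $\phi_j$ by independent random signs. Negative training sequences carry no information about $S$.

The standardized coordinates of the post-change sum are sufficient. In a positive sequence they are $N(\pm a,1)$ on $S$ and $N(0,1)$ elsewhere, with $a^4\le8L^2/k$. The likelihood ratio of one active coordinate is $e^{-a^2/2}\cosh(ay)$. Its null second moment is $\cosh a^2$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the training data and a negative or positive test sequence, averaged over $S$ and the signs. Let $S',S''$ be independent draws from the posterior given the training data. Then
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E(\cosh a^2)^{|S'\cap S''|}=\big(1+(\cosh a^2-1)\varpi\big)^k,$$
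where $\varpi$ is the expected posterior probability of the true index in one group.

*Step 3: the choice of $k$ and $g$.* If $L\le0.01$, take $k=g=1$. Then $\chi^2\le0.001$.

Otherwise take $k=\lceil8(N+1)L^2\rceil$ and $g=\lceil10^5L^2\rceil$. The hypothesis gives $L^4\lesssim c^4(1+n/(N+1))$. Since $L>0.01$, for small $c$ we have $kg\lesssim(N+1)L^4\lesssim c^4n$. So $kg\le n/4$.

Now $(N+1)a^4\le1$. Within a group, the posterior is proportional to the training likelihood ratios of its indices. For the true index, this ratio has mean $(\cosh a^2)^N\le2$. The other $g-1$ ratios are independent, with mean $1$ and variance at most $1$. Their sum is below $(g-1)/2$ with probability at most $4/(g-1)$.

Hence $\varpi\le8/(g-1)\le16/g$, and
$$\chi^2\le\exp(128L^2/g)-1\le0.002.$$

In both cases $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.1$. The risk averaged over $S$ is therefore at least $0.9$, and so is the risk for some $S$. $\square$
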